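\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\title{Exact Polytope Distance without a Margin Condition:\\
Strongly Polynomial SVM Training for Rough Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative solvers for the distance between two convex hulls identify the
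optimal faces in a time governed by the pyramidal width $\delta$ and the
smallest nonzero score margin $\tau$. We ask which of the two is needed
to solve the problem exactly. The margin never is: for $N$ points and
diameter $M$, the exact separator can be computed in
$\poly(N,\log\Lambda)$ arithmetic operations, given a bound
$\Lambda\ge M/\delta$. For the width we prove a dichotomy. Let
$\mathsf k$ be a continuous radial kernel that is positive definite in
every dimension, and let $\psi(r)=\mathsf k(0)-\mathsf k(r)$. If
$\sup_r\psi(2r)/\psi(r)<4$, as for the Laplace kernel, then the
hard-margin, $L_2$, $C$- and $\nu$-SVMs can be trained exactly in
\emph{strongly polynomial} time from the kernel matrix, on every data
set. If the supremum is $4$, as for the Gaussian kernel, such an
algorithm would solve linear programming in strongly polynomial time.
The positive half rests on an extension of V\'egh's theorem on separable
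quadratic flows to nonseparable Hessians, with a cost polynomial in the
logarithm of the diagonally scaled condition number.
\end{abstract}

\section{Introduction}

A hard-margin SVM is determined by the shortest segment between the
convex hulls of its two classes \cite{bennett}. Gupta \cite{gupta}
approximates this segment by guarded block transfers and discards points
by gap-safe screening. Up to logarithms of the geometry, every
zero-weight point off the optimal faces is gone after
$O(\frac k\rho\log\frac1\tau)$ iterations. Here $k$ is the block size,
$\rho=(\delta/M)^2/16$, and $\tau$ is the smallest nonzero score margin.
Both $\rho$ and $\tau$ can be arbitrarily small for a fixed number $N$
of points.

We ask whether these parameters belong to the problem or only to the
method. Removing both on all inputs would give a strongly polynomial
algorithm for linear programming \cite{dhr}, which is Smale's ninth
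problem \cite{smale}. But one might remove $\tau$ alone. Moreover, a
kernel need not produce every configuration of points, so for some
kernels one might remove both. Our contributions:

\begin{enumerate}\setlength\itemsep{0pt}
\item \textbf{Exact identification without $\tau$}
(Theorem~\ref{thm:margin}): on every input, the optimal faces can be
found at a cost polynomial in $N$ and the logarithm of a given bound on
$M/\delta$.
\item \textbf{Nonseparable quadratic flows} (Theorem~\ref{thm:flow}): if
the Hessian is within a factor $\kappa$ of a diagonal matrix, an exact
optimum on $m$ arcs costs $\poly(m,\log\kappa)$ operations. The diagonal
entries, linear costs and capacities are arbitrary. V\'egh's theorem
\cite{vegh} is the case $\kappa=1$, and we use it as a subroutine.
\item \textbf{A dichotomy for radial kernels}
(Theorem~\ref{thm:main}): a test on three collinear points decides
whether exact training is strongly polynomial by our algorithm or at
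least as hard as linear programming. In the Mat\'ern family the first
case is smoothness below $1$ and the second is smoothness at least $1$.
\end{enumerate}
We know of no earlier strongly polynomial algorithm for SVM training
with a standard kernel on unrestricted data.

\section{Setting}\label{sec:setting}

Points $\phi_1,\dots,\phi_N$ of a Hilbert space are split into classes
with index sets $V$ and $W$. Repeated points are allowed. The input is
the matrix $D_{ij}=\norm{\phi_i-\phi_j}^2=K_{ii}+K_{jj}-2K_{ij}$, where
$K$ is the Gram matrix. It supplies every inner product we need, since
$\ip{\sum_i\sigma_i\phi_i}{\sum_j\sigma'_j\phi_j}=-\frac12\sigma^\top D\sigma'$
when $\sigma$ and $\sigma'$ have zero sum.

Let $A=\{\phi_i-\phi_j:i\in V,\,j\in W\}$ be the set of \emph{atoms},
$Z=\conv A$, and $M=\operatorname{diam}Z$. The polytope distance problem
asks for the minimum-norm point $z^*$ of $Z$. The optimal faces consist
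of the points of $V$ that minimise $\ip{z^*}{\cdot}$ and the points of
$W$ that maximise it. By \cite[Thms.~1 and~2]{pena}, the pyramidal width
\cite{lj} of $A$ is
\begin{equation}\label{eq:facial}
\delta=\min\{\dist(G,\conv(A\setminus G)):
G\text{ a nonempty proper face of }Z\}.
\end{equation}
We also treat the following problem, with finite bounds and a nonempty
feasible set:
\begin{equation}\label{eq:Q}
\min_\sigma\ \tfrac12\Big\lVert\sum_i\sigma_i\phi_i\Big\rVert^2+c^\top\sigma
\quad\text{s.t.}\quad \sum_i\sigma_i=0,\quad l\le\sigma\le u,\quad
l_0\le\sum_{i\in V}\sigma_i\le u_0 .
\end{equation}
It contains polytope distance, the reduced-hull problem of the
$\nu$-SVM, and the $C$-SVM with unregularised intercept
(Appendix~\ref{app:red}).

\paragraph{Cost.} An \emph{operation} is one of $+,-,\times,\div$ or a
comparison of real numbers. An algorithm is \emph{strongly polynomial}
if it uses $\poly(N)$ operations and, on rational input, all its numbers
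have size polynomial in the input size. Kernel values are inputs, and we
do not count their evaluation.

\paragraph{Tree conditioning.} Build a minimum spanning tree of the
distinct points by Prim's algorithm, which joins each new point to its
nearest predecessor. Attach repeated points by edges of length zero. Let
$\Gamma$ be the Gram matrix of the unit vectors along the nonzero edges,
and put $\chi=\tr\Gamma^{-1}$. This is finite exactly when the distinct
points are affinely independent. Unlike $M/\delta$, it depends only on
the directions of the edges.

\paragraph{Kernels.} A \emph{radial kernel} is a nonconstant continuous
function $\mathsf k(\norm{p-p'})$ that is positive definite on every
$\R^d$. By Schoenberg's theorem \cite{schoenberg}, after subtracting a
constant,
\[
\mathsf k(r)=\int e^{-sr^2}\,d\mu(s),\qquad
\psi(r):=\mathsf k(0)-\mathsf k(r)=\int(1-e^{-sr^2})\,d\mu(s)
\]
for a finite nonzero measure $\mu$ on $(0,\infty)$. Its feature map
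satisfies $\norm{\phi(p)-\phi(p')}^2=2\psi(\norm{p-p'})$. A
\emph{$\mathsf k$-instance} is a matrix $D_{ij}=t\,\psi(\norm{p_i-p_j})$,
for any points $p_i$ of any Euclidean space and any amplitude $t>0$. The
bandwidth is absorbed in the points. Define
\[
\zeta=4-\sup_{r>0}\psi(2r)/\psi(r)\in[0,3],
\]
and call $\mathsf k$ \emph{rough} if $\zeta>0$. Equivalently, $\phi$
bends every three equally spaced collinear points by an angle bounded
away from zero.

\section{Promotion and face jumps}\label{sec:alg}

\paragraph{Promotion.} Screening certifies that a point lies off the
optimal face. Our first procedure certifies that an atom lies on it. It
projects out the atoms certified so far, rescales what remains, and
solves at most two problems to fixed precision. The heaviest atom of the
result is then \emph{promoted} to the certified set. The proof of
Theorem~\ref{thm:margin} gives the details.

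\paragraph{Flows.} Our second procedure routes $\sigma$ along the
spanning tree. This turns \eqref{eq:Q} into a problem on a network with
$m=2N$ arcs and incidence matrix $B$:
\begin{equation}\label{eq:F}
\min_{x\in\cP}F(x)=\tfrac12x^\top Qx+c^\top x,\qquad
\cP=\{x:Bx=b,\ l\le x\le u\}\ne\emptyset .
\end{equation}
We solve \eqref{eq:F} on any network with finite bounds, given weights
$d_e\ge0$ and an integer $\kappa\ge1$ such that the symmetric matrix $Q$
satisfies
\begin{equation}\label{eq:kappa}
\kappa^{-1}\norm x_d^2\le x^\top Qx\le\norm x_d^2
\quad\text{for all }x,\qquad \norm x_d^2:=\sum_ed_ex_e^2 .
\end{equation}
For any $x$, feasible or not, a \emph{separable step} returns
\begin{equation}\label{eq:step}
\hat x\in\arg\min_{y\in\cP}\ \ip{\nabla F(x)}{y}+\tfrac12\norm{y-x}_d^2 .
\end{equation}
V\'egh \cite{vegh} solves capacitated minimum-cost flow with separable
convex quadratic costs, linear arcs included, by a strongly polynomial
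algorithm. So \eqref{eq:step} costs $\poly(m)$ operations.

\begin{algorithm}[h]
\caption{Refine and jump}\label{alg:jump}
\DontPrintSemicolon
$x\gets0$\;
\While{the separable step at $x$ has $\norm{\hat x-x}_d>0$}{
shrink the distance from $x$ to the optimum by the factor
$1/(18\kappa m)$ \tcp*{Lemma~\ref{lem:refine}}
take a separable step $\hat x$ at the new $x$\;
$\cA\gets\{y:By=b,\ y_e=\hat x_e\text{ whenever }\hat x_e\in\{l_e,u_e\}\}$\;
$x\gets$ a minimiser of $F$ on the affine space $\cA$ \tcp*{jump}
}
\Return{$\hat x$}\;
\end{algorithm}

A jump solves one linear system. It may leave $\cP$, and it may undo
part of the preceding refinement. Its purpose is to cross at once any
long range of scales at which the combinatorial picture does not change.

\section{Analysis}\label{sec:theory}

The proofs are in Appendices~\ref{app:proofs} and~\ref{app:red}. On
rational input, each algorithm below uses only numbers of polynomial
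size.

\begin{theorem}[No margin condition]\label{thm:margin}
Given $D$ and an integer $\Lambda\ge M/\delta$, one can compute $z^*$
exactly, as an affine combination of atoms, in $\poly(N,\log\Lambda)$
operations. This yields the squared distance and the optimal faces, and
decides whether the hulls intersect.
\end{theorem}

Two nearby points of one class already make $\delta$ small for a
strictly positive definite kernel. To remove $\delta$ we analyse
Algorithm~\ref{alg:jump}. Fix an optimum $x^*$ of \eqref{eq:F}, and put
$g^*=\nabla F(x^*)$.

\begin{lemma}[Refinement]\label{lem:refine}
Given any $x^0$ and a rational $\varepsilon\in(0,1)$, one can find $x$
with $\norm{x-x^*}_d\le\varepsilon\norm{x^0-x^*}_d$ in
$\poly(m,\log(\kappa/\varepsilon))$ operations.
\end{lemma}

Write $|v|_d=\sum_e\sqrt{d_e}\,|v_e|$. Let $\cA$ be a nonempty affine
space obtained from $\{By=b\}$ by fixing some arcs at bounds, and let
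$\cL$ be its direction space. Its \emph{defect} is
$\theta(\cA)=\max(\alpha,\beta)$, where
\[
\alpha=\min_{y\in\cA}|y-x^*|_d,\qquad
\beta=\inf\{t\ge0:|\ip{g^*}{v}|\le t\,|v|_d\text{ for all }v\in\cL\}.
\]
The defect is used only in the analysis.

\begin{lemma}[Jumps]\label{lem:jump}
If $\cA$ comes from a separable step at $x$, then
$\theta(\cA)\le3\sqrt m\,\norm{x-x^*}_d$. Moreover, $F$ attains its
minimum on $\cA$, and every minimiser $x'$ satisfies
$\norm{x'-x^*}_d\le3\kappa\sqrt m\,\theta(\cA)$.
\end{lemma}

\begin{lemma}[Few scales]\label{lem:scales}
A sequence of finite positive defects, each at most half the previous
one, has at most $24m^2\lceil\log_2(3m^3)\rceil$ terms.
\end{lemma}

Thus there may be exponentially many faces, but their defects occupy
only polynomially many orders of magnitude.

\begin{theorem}[Nonseparable quadratic flows]\label{thm:flow}
Under \eqref{eq:kappa}, Algorithm~\ref{alg:jump} returns an exact optimum
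of \eqref{eq:F} after at most $24m^2\lceil\log_2(3m^3)\rceil+1$ jumps
and $\poly(m,\log\kappa)$ operations.
\end{theorem}

\begin{corollary}\label{cor:svm}
If $\chi<\infty$, then \eqref{eq:Q} can be solved exactly in
$\poly(N,\log\chi)$ operations. No bound on $\chi$ has to be supplied.
\end{corollary}

Only $\log\chi$ enters, so an exponential bound on $\chi$ is enough.

\begin{lemma}[Tree conditioning of rough kernels]\label{lem:tree}
If $\mathsf k$ is rough, then $\chi\le N(6N/\zeta)^{N^2/2}$ on every
$\mathsf k$-instance. The bound also holds after $K$ is replaced by
$K+I/C$, for any $C>0$.
\end{lemma}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\mathsf k$ be a radial kernel.
\begin{enumerate}\setlength\itemsep{0pt}
\item[(a)] If $\zeta>0$, then \eqref{eq:Q} is solved exactly on all
$\mathsf k$-instances in $\poly(N,\log(6/\zeta))$ operations. In
particular, the hard-margin, $L_2$, $C$- and $\nu$-SVMs with kernel
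$\mathsf k$ have a strongly polynomial algorithm.
\item[(b)] If $\zeta=0$, then the squared distances of every finite
affinely independent set form a $\mathsf k$-instance. Hence linear
programming reduces in strongly polynomial time to the hard-margin SVM
on $\mathsf k$-instances, even with $|W|=1$.
\end{enumerate}
\end{theorem}

The bound in (a) is independent of the dimension, the bandwidth, the
spacing of the data, all margins, and $C$ or $\nu$. The algorithm need
not know $\mathsf k$. It returns exact weights, so it also resolves
points of zero weight and zero margin, which gap-safe screening leaves
in place \cite{gupta}.

By \eqref{eq:three} below, the continuous ratio $\psi(2r)/\psi(r)$ is
less than $4$ for each $r$. It tends to $1$ at infinity, so roughness
depends only on $r\to0$. Case (a) therefore contains $e^{-r^a}$ for
$0<a<2$ and the Mat\'ern kernels of smoothness below $1$. Case (b)
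contains the Gaussian and rational quadratic kernels and the Mat\'ern
kernels of smoothness at least $1$.

\section{Related work}
Convex quadratic programming is polynomial in the bit size of its input
\cite{ktk}. Identification bounds for first-order methods involve a
margin \cite{ndiaye,bomze,gupta}. Wolfe's exact method \cite{dhr} and the
SVM solution path \cite{gjm} can be exponential. The closest results to
Theorems~\ref{thm:margin} and~\ref{thm:flow} are the quadratic version
\cite{granot} of Tardos's framework \cite{tardos} and V\'egh's algorithm
\cite{vegh}. Lemma~\ref{lem:scales} builds on a lemma of Goemans
\cite{radzik}, and Lemma~\ref{lem:tree} is a form of local
nondeterminism \cite{pitt}. Appendix~\ref{app:related} gives the
comparisons.

\section{Conclusion}
The face margin is never an obstacle to solving polytope distance
exactly. The pyramidal width is not one either for rough radial kernels,
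while removing it for any other radial kernel would settle Smale's ninth
problem. Limitations: the polynomials have high degree, refinement uses
the ellipsoid method, and we ran no experiments. Kernel entries are
taken as exact. Theorem~\ref{thm:margin} needs the bound $\Lambda$, and
for affinely dependent data it returns $z^*$ without convex weights.

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Conventions.} We exclude the trivial cases of a single
distinct point and, in Theorem~\ref{thm:margin}, of $M=0$. Norms are
compared through their squares, so no square root is computed. A number
of absolute value at most $R$ is rounded to precision $\xi$ by
$O(\log(R/\xi))$ bisection steps. Linear systems are solved by Gaussian
elimination, which is strongly polynomial \cite[\S1.4]{gls}.

\begin{lemma}[Weight off a face]\label{lem:off}
For a nonempty face $G$ of $Z$ and convex weights $\lambda$ on $A$,
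\[
\dist\Big(\sum_u\lambda_uu,\aff G\Big)\ge\delta\,\lambda(A\setminus G).
\]
\end{lemma}
\begin{proof}
We may assume $\lambda(A\setminus G)>0$. The left side is then
$\lambda(A\setminus G)\dist(a,\aff G)$ for some
$a\in\conv(A\setminus G)$. So it suffices to show $\norm{a-p}\ge\delta$
for every $p\in\aff G$. For $p\in G$ this is \eqref{eq:facial}.

Otherwise write $p=(1+t)g^+-tg^-$ with $g^\pm\in G$ and $t>0$ minimal,
which is possible by compactness. Let $G'\subseteq G$ be the face having
$g^+$ in its relative interior. Then $g^+$ has a representation with
positive weight on every atom of $G'$. No representation of $g^-$ uses
such an atom, since cancelling some of it would decrease $t$. Hence
$(a+tg^-)/(1+t)\in\conv(A\setminus G')$, and
\[
\norm{a-p}=(1+t)\Big\lVert\frac{a+tg^-}{1+t}-g^+\Big\rVert\ge\delta .\qedhere
\]
\end{proof}

\begin{lemma}[Fixed precision]\label{lem:fixed}
Let $\norm{a_j}\le R$ for $j\le p$, with $R\ge1$, and let $c\in\R^p$ be
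arbitrary. Let $\lambda^*$ minimise
$f(\lambda)=\frac12\norm{\sum_j\lambda_ja_j}^2+c^\top\lambda$ over the
simplex. For $0<\eta<1$, convex weights $\lambda$ with
$\norm{\sum_j(\lambda_j-\lambda_j^*)a_j}\le\eta$ can be found from the
Gram matrix in $\poly(p,\log(R/\eta))$ operations.
\end{lemma}
\begin{proof}
Shift $c$ so that its minimum is zero. Each partial derivative of the
quadratic term lies in $[-R^2,R^2]$. So indices with $c_j>2R^2$ have zero
optimal weight, and we delete them. Round the remaining data to a dyadic
precision $\xi\le\eta^2/(8p)$, and add $p\xi I$ to the Gram matrix to
keep it positive semidefinite. This changes $f$ by at most $2p\xi$ on
the simplex. Solve the rounded convex quadratic program exactly, in time
polynomial in its bit size \cite{ktk}. Its solution satisfies
$\frac12\norm{\sum_j(\lambda_j-\lambda^*_j)a_j}^2\le
f(\lambda)-f(\lambda^*)\le4p\xi\le\eta^2/2$.
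\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Divide $D$ by $M^2$, so that $M=1$, and put $\eta=1/(2|A|\Lambda)$. Let
$G$ be the face having $z^*$ in its relative interior, and let $L$ be
its direction space. Optimality gives $z^*\perp L$. Suppose that a convex
combination of atoms is within $\eta$ of $\aff G$. By
Lemma~\ref{lem:off} its weight off $G$ is at most $1/(2|A|)$, so
\emph{its heaviest atom lies in $G$}.

We maintain an affinely independent set $S\subseteq A\cap G$. To find
its first element, fix an atom $u_0$ and apply Lemma~\ref{lem:fixed}
with $a_u=u-u_0$ and $c_u=\ip{u_0}{a_u}$. This approximates $z^*$ to
within $\eta$, and we take the heaviest atom.

Given $S$, let $q$ be the minimum-norm point of $\aff S$. Let $\bar u$
be $u$ minus its projection on $\aff S$, so that $\norm{\bar u}\le1$. Put
\[
U=\{u\in A:\bar u\ne0\},\qquad
\gamma=\max_{u\in A}\ip{-q}{\bar u}\ge0,\qquad e^*=z^*-q .
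\]
Since $z^*\perp L$, the point $q$ is also the projection of $z^*$ on
$\aff S$. Thus $e^*=\sum_{u\in U}\lambda^*_u\bar u$ for any optimal
weights $\lambda^*$. Write $t=\lambda^*(U)$. We have $e^*\in L$, and
hence
\begin{equation}\label{eq:cone}
\ip{z^*}{e^*}=0,\qquad \ip{z^*}{\bar u}=\ip{z^*}{u-z^*}\ge0
\quad(u\in A).
\end{equation}
The first relation gives $\norm{e^*}^2=\ip{-q}{e^*}\le t\gamma$. The
second gives $\ip{-q}{\bar u}\le\ip{e^*}{\bar u}$, and so
$\gamma\le\norm{e^*}$. If $\gamma=0$, then $z^*=q$ and we stop.

Otherwise we find convex weights $\lambda$ on $U$ with
$\dist(\sum\lambda_u\bar u,L)\le\eta$. This distance equals
$\dist(\sum\lambda_uu,\aff G)$, so the heaviest atom can be added to $S$.

First approximate the minimum-norm point of $\conv\{\bar u:u\in U\}$ to
within $\eta/2$. If the result has norm at most $\eta$, use its weights.
If not, every point of that hull has norm at least $\eta/2$. Then
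$\norm{e^*}\ge t\eta/2$, and hence $t\le4\gamma/\eta^2$. So $e^*/\gamma$
lies in $\conv(\{0\}\cup\{4\eta^{-2}\bar u:u\in U\})$. By
\eqref{eq:cone} it minimises $\frac12\norm e^2+\ip{q/\gamma}{e}$ there.
Lemma~\ref{lem:fixed} with $R=4\eta^{-2}$ gives a nonnegative combination
$e$ of the $\bar u$ within $\eta/2$ of $e^*/\gamma\in L$. Since
$\norm{e^*/\gamma}\ge1$, we have $\norm e\ge\frac12$, so its coefficients
sum to at least $\frac12$. Normalising them gives $\lambda$.

Each round raises the dimension of $\aff S$, so there are at most $N$
rounds. Only the set $S$ passes from one round to the next, which bounds
the size of the numbers.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Let $E=\{e:d_e>0\}$. By \eqref{eq:kappa}, $Q$ vanishes outside
$E\times E$. So $\hat x|_E$ is unique and depends only on $x|_E$. This
defines a map $T$ on $\R^E$, and we work in that space with the inner
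product of $\norm\cdot_d$. The map $T$ is
$I-\operatorname{diag}(d)^{-1}Q$ followed by the proximal map of the
convex function $y\mapsto\min\{c^\top x:x\in\cP,\ x|_E=y\}$. The first
map has norm at most $1-1/\kappa$, and the second is nonexpansive. So
$T$ is a $(1-1/\kappa)$-contraction with fixed point $x^*|_E$, and
\[
\kappa^{-1}\norm{x-x^*}_d\le\norm{x-Tx}_d\le2\norm{x-x^*}_d .
\]
Put $\Delta=\norm{x^0-Tx^0}_d$, which we may assume positive, and
$\eta=\varepsilon/(4\kappa)$. It suffices to find $x$ with
$\norm{x-Tx}_d\le2\eta\Delta$.

We use the following consequence of the central-cut ellipsoid method
\cite[Thm.~3.2.1]{gls}. Suppose an unknown ball of radius $r$ lies in
the ball of radius $R$ about the origin of $\R^p$. Each query point is
to be separated from the unknown ball by a hyperplane. Then within
$\poly(p,\log(R/r))$ steps the method queries a point for which no
hyperplane is supplied. Its queries have polynomially many bits, and it
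needs the normals, scaled to maximum norm $1$, only to polynomially many
bits.

The natural unit $\Delta/\sqrt{d_e}$ for coordinate $e$ involves a
square root, so we acquire units one at a time. Maintain a set
$J\subseteq E$, initially empty, and numbers $\xi_e>0$ with
$\Delta^2/4\le d_e\xi_e^2\le\Delta^2$ for $e\in J$. On $x^0+\R^J$ let
$T_J$ apply $T$ and then reset the coordinates outside $J$ to those of
$x^0$. This is again a $(1-1/\kappa)$-contraction. Its fixed point $x^J$
is within $\kappa\Delta$ of $x^0$. In the coordinates
$y_e=(x_e-x^0_e)/\xi_e$, it has Euclidean norm at most $2\kappa$.

For $v=x-T_Jx$, expanding $\norm{x-v-x^J}_d^2\le\norm{x-x^J}_d^2$ gives
$\ip{v}{x-x^J}_d\ge\frac12\norm v_d^2$. If $\norm v_d>\eta\Delta$, then
$v$ separates $x$ from all points within $\eta\Delta/2$ of $x^J$. These
include a ball of radius $\eta/2$ in the coordinates $y$. The ellipsoid
method therefore finds $x$ with $\norm{x-T_Jx}_d\le\eta\Delta$. For
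$J=\emptyset$ we take $x=x^0$.

This point is within $\kappa\eta\Delta+\kappa\Delta\le2\kappa\Delta$ of
$x^0$. So its full residual $w=x-Tx$ has $\norm w_d\le5\kappa\Delta$. If
$\norm w_d\le2\eta\Delta$ we are done. Otherwise some $e\notin J$
satisfies
\[
\eta^2\Delta^2/m\le d_ew_e^2\le25\kappa^2\Delta^2 .
\]
Then $O(\log(m\kappa/\eta))$ doublings or halvings turn $|w_e|$ into a
valid $\xi_e$. Add $e$ to $J$ and restart. There are at most $m$
restarts.

Finally, suppose the data are rational. The value $Tx$ is obtained by
minimising the objective of \eqref{eq:step} on an affine space defined
by the input. So $T$ is piecewise affine, with coefficients of polynomial
size. Each restart therefore multiplies the common denominator of $x^0$
and the $\xi_e$ by an integer whose size is polynomial in that of the
input and of $\varepsilon$. Magnitudes were bounded above, so all sizes
stay polynomial.
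\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
We use $\norm v_d\le|v|_d\le\sqrt m\norm v_d$. Put $r=\norm{x-x^*}_d$.
Since $T$ is a contraction, $\norm{\hat x-x^*}_d\le r$. As
$\hat x\in\cA$, this gives $\alpha\le\sqrt m\,r$.

The set $\cP$ contains a neighbourhood of $\hat x$ in $\cA$. Hence
$\ip{\nabla F(x)}{v}+\ip{\hat x-x}{v}_d=0$ for $v\in\cL$, and
\[
|\ip{g^*}{v}|=|\ip{Q(x^*-x)}{v}-\ip{\hat x-x}{v}_d|\le3r\norm v_d .
\]
So $\beta\le3r$, which proves the first claim.

Because $\beta$ is finite, \eqref{eq:kappa} shows that the quadratic $F$
is bounded below on $\cA$. It therefore has a minimiser $x'$. Let
$y\in\cA$ attain $\alpha$, and put $v=x'-y\in\cL$. Then
\[
0=\ip{\nabla F(x')}{v}=\ip{g^*}{v}+\ip{Q(y-x^*)}{v}+v^\top Qv ,
\]
so $\norm v_d\le\kappa(\sqrt m\,\beta+\alpha)$. It follows that
$\norm{x'-x^*}_d\le\alpha+\norm v_d\le3\kappa\sqrt m\,\theta(\cA)$.
\end{proof}

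\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Let $\Sigma$ be the set of $\{0,\pm1\}$-combinations of the $p=3m$
numbers $l_e-x_e^*$, $u_e-x_e^*$ and $g_e^*$. Let
$\Omega=\{d_e^{\pm1/2}:d_e>0\}$, so that $|\Omega|\le2m$. We first show
that each finite positive defect is within a factor $m$ of $\omega|s|$
for some $\omega\in\Omega$ and $s\in\Sigma$. Cycles below ignore the
orientation of arcs.

For $\alpha$, choose a minimising circulation $v=y-x^*$ with the fewest
nonzero entries on the arcs that $\cA$ leaves free. These entries form a
forest. Indeed, along a cycle of them $|v|_d$ is locally linear, hence
constant by minimality, and we could push flow until one entry vanished.
Conservation across the cut defined by a forest arc expresses its entry
as a signed sum of entries on fixed arcs. Each of those is
$l_e-x_e^*$ or $u_e-x_e^*$. So every $v_e$ lies in $\Sigma$, and $\alpha$
is within a factor $m$ of its largest term $\sqrt{d_e}\,|v_e|$.

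For $\beta$, each $v\in\cL$ is a nonnegative combination of signed
simple cycles of free arcs that agree with $v$ in sign. Both
$\ip{g^*}{\cdot}$ and $|\cdot|_d$ are additive over this decomposition.
So a finite positive $\beta$ is attained on a cycle $\mathcal C$. It
equals $|s|/\sum_{e\in\mathcal C}\sqrt{d_e}$ with $s\in\Sigma$, and the
denominator is within a factor $m$ of its largest term.

Next, $\Sigma$ contains no sequence $s_1,\dots,s_{4p}$ with
$|s_i|\ge p|s_{i+1}|>0$. If it did, the $p^{4p}$ sums $\sum_ia_is_i$ with
$a_i\in\{0,\dots,p-1\}$ would be distinct, because
$|s_i|>(p-1)\sum_{j>i}|s_j|$. Each of them is an integer combination of
the $p$ generating numbers with coefficients of absolute value at most
$4p^2$. This forces $p^4\le8p^2+1$, which is false for $p\ge3$.

Now group the given defects by $\omega$. Within a group, keep the first
term and every $\lceil\log_2(3m^3)\rceil$-th term after it. Consecutive
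kept values of $|s|$ have ratio at least $3m^3/m^2=p$, so fewer than
$4p=12m$ terms are kept. Summing over at most $2m$ groups proves the
lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Let $\theta_j$ be the defect at the $j$-th jump.
Lemmas~\ref{lem:refine} and~\ref{lem:jump} give
\[
\theta_{j+1}\le3\sqrt m\cdot\frac1{18\kappa m}\cdot3\kappa\sqrt m\,\theta_j
=\frac{\theta_j}2 .
\]
Lemma~\ref{lem:scales} bounds the number of positive $\theta_j$. After a
jump with zero defect we have $\norm{x-x^*}_d=0$, and the loop ends.

Whenever $\norm{\hat x-x}_d=0$, we have $\nabla F(\hat x)=\nabla F(x)$.
The optimality condition of \eqref{eq:step} is then that of \eqref{eq:F}
at $\hat x$, so the output is optimal. The linear system of a jump
depends only on the input and on which arcs are fixed at which bounds.
Hence the sizes of numbers do not accumulate across rounds.
\end{proof}

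For the kernel results put $v=v(s)=1-e^{-sr^2}\in[0,1]$. Then
$\psi(r)=\int v\,d\mu$ and
$4\psi(r)-\psi(2r)=\int v^2(6-4v+v^2)\,d\mu$. Therefore
\begin{equation}\label{eq:three}
3\int v^2\,d\mu\le4\psi(r)-\psi(2r)\le6\int v^2\,d\mu .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Suppose that $\norm{p_j-p_0}\ge r>0$ for $j=1,\dots,q$. We claim that
for all real $a_1,\dots,a_q$,
\begin{equation}\label{eq:height}
\Big\lVert\phi(p_0)-\sum_{j=1}^qa_j\phi(p_j)\Big\rVert^2
\ge\Big(\frac\zeta{6q}\Big)^q\,2\psi(r).
\end{equation}
Fix $s$, and choose unit vectors $f_0,\dots,f_q$ with
$\ip{f_i}{f_j}=e^{-(s/q)\norm{p_i-p_j}^2}$. Their $q$-th tensor powers
are feature vectors for the kernel $e^{-s\norm{p-p'}^2}$. For $j\ge1$ let
$n_j$ be the normalised component of $f_0$ orthogonal to $f_j$. The unit
vector $n=n_1\otimes\dots\otimes n_q$ is orthogonal to
$f_j^{\otimes q}$ for every $j\ge1$. Hence
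\[
\Big\lVert f_0^{\otimes q}-\sum_ja_jf_j^{\otimes q}\Big\rVert^2
\ge\ip{n}{f_0^{\otimes q}}^2
=\prod_j\big(1-e^{-2(s/q)\norm{p_j-p_0}^2}\big)\ge(v/q)^q ,
\]
where we used $1-e^{-h/q}\ge(1-e^{-h})/q$. Integrating the left side
against $\mu$ gives the left side of \eqref{eq:height}. By
\eqref{eq:three}, $v$ has mean at least $\zeta/6$ under the probability
measure $v\,d\mu/\psi(r)$. Jensen's inequality then gives
$\int v^q\,d\mu\ge(\zeta/6)^{q-1}\psi(r)$. Since $\zeta/6\le\frac12$,
this proves \eqref{eq:height}.

List the distinct points in Prim's order. The first $q-1$ edges span the
direction space of the first $q$ points. So the $q$-th Gram--Schmidt
factor of $\det\Gamma$ is a ratio of two squared distances from the next
point: to the affine hull of its $q$ predecessors, and to the nearest of
them. The amplitude cancels in this ratio. As $\psi$ is increasing,
\eqref{eq:height} bounds the ratio below by $(\zeta/(6q))^q$. Thus
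$\det\Gamma\ge(\zeta/(6N))^{N^2/2}$. By Hadamard's inequality every
principal minor of $\Gamma$ is at most $1$, so $\chi\le N/\det\Gamma$.

Passing to $K+I/C$ makes all points distinct and adds $2/C$ to each
squared edge length. It adds at least $1/C$ to each squared distance
from a point to the affine hull of its predecessors. Since
$(\zeta/(6q))^q\le\frac12$, the same bounds on the ratios hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Corollary~\ref{cor:svm}, Lemma~\ref{lem:tree} and
the formulations in Appendix~\ref{app:red}.

For (b), choose $r_n$ with $\psi(2r_n)/\psi(r_n)\to4$. For each
$\lambda>0$ there is a constant $C_\lambda$ with
$|1-(1-v)^\lambda-\lambda v|\le C_\lambda v^2$ on $[0,1]$. By
\eqref{eq:three},
\[
|\psi(\sqrt\lambda\,r)-\lambda\psi(r)|
\le\tfrac13C_\lambda\,\big(4\psi(r)-\psi(2r)\big).
\]
So the continuous increasing functions
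$h_n(\lambda)=\psi(\sqrt\lambda\,r_n)/\psi(r_n)$ converge pointwise to
the identity.

Let $D$ be the squared-distance matrix of an affinely independent set.
For large $n$ the numbers $D^{(n)}_{ij}=h_n^{-1}(D_{ij})$ exist, and they
converge to $D_{ij}$. A symmetric matrix with zero diagonal is the
squared-distance matrix of an affinely independent set exactly when
\[
H=\tfrac12(D_{1i}+D_{1j}-D_{ij})_{i,j\ge2}
\]
is positive definite. This condition is open. So for large $n$ there are
points with $\norm{p_i-p_j}^2=r_n^2D^{(n)}_{ij}$. They satisfy
$D_{ij}=\psi(\norm{p_i-p_j})/\psi(r_n)$, and $D$ is a
$\mathsf k$-instance.

De Loera, Haddock and Rademacher \cite{dhr} reduce linear programming in
strongly polynomial time to finding the minimum-norm point of
$\conv\{a_1,\dots,a_n\}$ for affinely independent $a_i$. Take the points
$(a_i,1)$ as one class and the origin as the other. These $n+1$ points
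are affinely independent, so their squared distances form a
$\mathsf k$-instance. The optimal weights are unchanged, and the squared
distance increases by $1$.
\end{proof}

\section{Exact reductions}\label{app:red}

\paragraph{SVMs.} Let $y_i=1$ on $V$ and $y_i=-1$ on $W$. Polytope
distance is \eqref{eq:Q} with $c=0$, $0\le y_i\sigma_i\le1$ and
$l_0=u_0=1$. Replacing the cap $1$ by $2/(\nu N)$ gives the reduced hulls
of the $\nu$-SVM \cite{bennett,gupta}. The $L_2$ soft margin is polytope
distance for $K+I/C$. The dual of the $C$-SVM has $c=-y$,
$0\le y_i\sigma_i\le C$, $l_0=0$ and $u_0=NC$.

\paragraph{From \eqref{eq:Q} to a flow (proof of
Corollary~\ref{cor:svm}).} Orient the spanning tree arbitrarily, and add
two nodes $o_V$ and $o_W$. Each point $i$ receives an arc from the node
of its class. This arc carries $\sigma_i$, with bounds $[l_i,u_i]$ and
cost $c_i$. One more arc runs from $o_W$ to $o_V$, with bounds
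$[l_0,u_0]$. Tree arcs get the redundant bounds
$\pm\sum_i(|l_i|+|u_i|)$. Feasible circulations then correspond
bijectively to feasible $\sigma$, and
\[
\sum_i\sigma_i\phi_i=\sum_{e=(i,j)\text{ in the tree}}x_e(\phi_i-\phi_j).
\]
Thus $Q$ is the Gram matrix $Q_0$ of the nonzero tree edges, padded with
zeros. The eigenvalues of $\Gamma$ lie in $[1/\chi,N]$. So
\eqref{eq:kappa} holds with $d_e=NQ_{ee}$ and any $\kappa\ge N\chi$. We
compute $\chi=\sum_e(Q_0)_{ee}(Q_0^{-1})_{ee}$, find the least such power
of two by doubling, and apply Theorem~\ref{thm:flow}. \qed

\paragraph{The amplitude in the Gaussian case.} For the Gaussian kernel
the reduction in Theorem~\ref{thm:main}(b) can output a kernel matrix
with unit diagonal. Take $D$ and $H$ from that proof, and put
$\bar D=\max_{ij}D_{ij}$ and $\varepsilon=1/(2N\bar D^2\tr H^{-1})$. Then
$\varepsilon\bar D\le\frac12$. Replacing $D_{ij}$ by
$-\varepsilon^{-1}\ln(1-\varepsilon D_{ij})$ increases it by at most
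$\varepsilon\bar D^2$. This changes $H$ by at most
$N\varepsilon\bar D^2\le\frac12\lambda_{\min}(H)$ in norm. So the numbers
$-\ln(1-\varepsilon D_{ij})$ are squared Euclidean distances, and
$K_{ij}=1-\varepsilon D_{ij}$ is a Gaussian kernel matrix.

\section{Extended related work}\label{app:related}

\paragraph{Exact algorithms.} Deducing combinatorial information from an
approximate optimum is Tardos's idea \cite{tardos}, and promotion follows
it. Granot and Skorin-Kapov \cite{granot} treat strictly convex quadratic
programs. Their bound is free of the linear term and the right-hand
side, but it depends on the encoding of the Hessian and the constraint
matrix. The bound of Vavasis and Ye \cite{vy} for linear programs
involves all bases of the constraint matrix, whereas
Theorem~\ref{thm:margin} involves only the faces of $Z$. V\'egh
\cite{vegh} removes all numerical dependence for separable quadratic
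flows. Other strongly polynomial classes impose sign or
comparison-matrix conditions on the Hessian \cite{pang}.

\paragraph{Ingredients.} Alternating projected gradient steps with
minimisation on a face is classical \cite{more}. So is the use of
ellipsoids for fixed points of Euclidean contractions \cite{hks}.
Goemans's lemma states that a geometrically decreasing sequence of
$\{0,\pm1\}$-combinations of $p$ reals has length $O(p\log p)$. Radzik
\cite{radzik} applied it to Newton's method for fractional optimisation.
The counting paragraph in the proof of Lemma~\ref{lem:scales} is a
version of that lemma. Our addition is its application to the primal and
dual defects of faces under arbitrary diagonal weights.

\paragraph{Kernels.} Lower bounds on conditional variances in terms of
nearest-neighbour distances are known as local nondeterminism
\cite{berman,pitt}. Inequality \eqref{eq:height} is such a bound. Its
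constant depends on the number of points and on $\zeta$, and not on the
dimension. Keerthi and Lin \cite{keerthi} showed that Gaussian SVMs
approach linear SVMs as the bandwidth grows. Theorem~\ref{thm:main}(b)
makes this limit exact on simplices and extends it to every radial
kernel that is not rough.

\end{document}
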